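# Classification rates for $p$-Laplacian learning with noise-free labels, and minimax optimality for large $p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study how fast the classification error of game-theoretic $p$-Laplacian learning decays with the number of labels. We consider a random geometric graph on the $d$-dimensional torus with $n$ vertices and $m$ noise-free labels on average, where the class boundary satisfies a two-sided rolling ball condition. When $n\ge m^2$, $m\le p<\infty$, and the bandwidth is a suitable constant, we show that the worst-case error is of order $m^{-2/(d+1)}$, which is optimal among all classifiers. For each fixed $2<p<\infty$, $n\geq m^2$, and bandwidth $m^{-a}$ with $0<a<1/d$, we determine the worst-case error up to logarithms. The best such bandwidth gives the rate $m^{-2(d+3)/(d^2+5d+2)}$. Both rates are polynomially faster than those of Laplace learning ($p=2$) and Lipschitz learning ($p=\infty$), whenever $n$ is polynomial in $m$ and the average degree exceeds a fixed power of $\log n$.

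## 1 Introduction

In many classification problems data is plentiful but labels are expensive, and the main measure of an algorithm is the accuracy it reaches from a given number of labels. Graph-based semi-supervised learning connects similar data points by edges and extends the labels by solving an equation on the graph. The standard choice is Laplace's equation. A well-studied alternative is the game-theoretic $p$-Laplace equation, which replaces the random walk by a tug-of-war game with noise.

The theoretical case for taking $p>2$ has mostly rested on *well-posedness*: for large $p$, the solution does not degenerate when labels are scarce. Calder and Drenska [7] pointed out that this does not tell us whether the predictions are correct, and began a study of *consistency*. They proved that if every vertex has a labeled neighbor, then for $p>2$ mistakes occur only within a bounded number of hops of the class boundary. On a geometric graph with $m$ labels in dimension $d$, this gives an error of at best about $m^{-1/d}$, which is the rate of the nearest neighbor rule. Their experiments, like those in [13], show accuracy improving with $p$ at low label rates. This leaves a basic question open. Does tug-of-war classify geometric data more accurately than a well-tuned random walk, and by how much?

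We show that it does, and that the gain appears in the exponent. We work with $n$ random points on the flat torus, joined at distances below $\varepsilon$. The labels are noise-free, and a ball of radius $r$ rolls freely on both sides of the class boundary. The following table summarizes our results on the worst-case probability of misclassifying an unlabeled point. Here $K$ depends only on $d$.

| Value of $p$ | Worst-case error | Conditions | Result |
|---|---|---|---|
| $m\le p<\infty$ | of order $m^{-2/(d+1)}$, minimax optimal | $n\ge m^2$, $\varepsilon=r/2$ | Theorem 3.3 |
| fixed $2<p<\infty$ | $m^{-2(d+3)/(d^2+5d+2)}$, up to logarithms | $n\ge m^2$, $\varepsilon=m^{-(d+3)/(d^2+5d+2)}$ | Theorem 3.8 |
| $p=2$ | at least $c\,m^{-2/(d+2)}(\log n)^{-K}$ | $n\varepsilon^d\ge(\log n)^K$ | Theorem 3.10 |
| $p=\infty$ | at least $c\,m^{-1/d}$ | $n\varepsilon^d\ge(\log n)^K$ | Theorem 3.10 |

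For $d=2$ the four exponents are $2/3$, $5/8$, $1/2$ and $1/2$. In every dimension $d\geq 2$,
$$\frac1d\le\frac2{d+2}<\frac{2(d+3)}{d^2+5d+2}<\frac2{d+1}.$$
Thus, with polynomially many unlabeled points and a well-chosen bandwidth, every fixed mixture of the random walk and the tug-of-war game outperforms both of its ingredients.

The reason is that a player needs only one labeled neighbor to end the game. When unlabeled points are abundant, the labels therefore enter the equation almost entirely through the union of the $\varepsilon$-balls around them. This union is governed by extreme points, and it fluctuates far less than a local average of the labels does. The random walk then carries this information back to the class boundary.

### 1.1 Outline

Section 2 recalls the game-theoretic $p$-Laplacian and discusses earlier work. Section 3 contains our results. We begin there with a lemma on general graphs, and then treat large $p$, fixed $p$, and the endpoints $p=2,\infty$ on geometric graphs. Section 4 lists some open problems.

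## 2 Tug-of-war games and semi-supervised learning

### 2.1 The game-theoretic $p$-Laplacian

Let $\mathcal X$ be a finite vertex set with symmetric weights $w_{xy}\ge0$. We write
$$N_x=\{y:w_{xy}>0\},\qquad d_x=\sum_yw_{xy},\qquad P(x,y)=\frac{w_{xy}}{d_x}.$$
Let $\Gamma\subset\mathcal X$ be the labeled set, with labels $g:\Gamma\to\{-1,1\}$, and let $\Gamma^\pm=\{x\in\Gamma:g(x)=\pm1\}$. For $2\le p\le\infty$ we set
$$\alpha=\frac1{p-1},\qquad\gamma=\frac{1-\alpha}2.$$
As in [7], $p$-Laplacian learning finds the function $u$ with $u=g$ on $\Gamma$ and
$$u(x)=\alpha Pu(x)+\gamma\Big(\max_{N_x}u+\min_{N_x}u\Big),\qquad x\in\mathcal X\setminus\Gamma.\tag{2.1}$$
It predicts $+1$ where $u\ge0$ and $-1$ elsewhere. On each component containing a label the solution exists, is unique, and satisfies $|u|\le1$; see [5, 20, 22]. We set $u=0$ on any other component.

Equation (2.1) is the dynamic programming principle for tug-of-war with noise [22, 23]. At each turn a token takes a random walk step with probability $\alpha$. Otherwise a fair coin decides which of two players moves it to a neighbor. The game stops on $\Gamma$, and one player wants to maximize the final label while the other wants to minimize it. The case $p=2$ is Laplace learning [28], and $p=\infty$ is Lipschitz learning [16] on the unweighted graph.

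### 2.2 Well-posedness, consistency, and set estimation

Laplace learning degenerates at very low label rates [21], which motivated the use of large $p$ [10]. Continuum limits were established for the variational $p$-Laplacian in [26], for tug-of-war operators in [5, 14], and for Lipschitz learning in [4, 6]. Rates for Laplace learning with smooth real-valued labels were proved in [8]. These works mainly compare $u$ to the solution of a PDE, and they do not give sharp rates for locating a jump in the labels. The closest result to ours is the classification theorem in [7, Section 4.1.3], described in the introduction.

Our benchmark comes from set estimation. The minimax rate $m^{-2/(d+1)}$ for boundaries of bounded curvature is classical [15, 19]. It is attained by the *$\varepsilon$-convex hull* of a sample, which is the complement of the union of all open $\varepsilon$-balls that miss the sample; see [25] and [1, Theorem 3]. We will see that (2.1) essentially computes this hull when $p$ is large, and the bound in Theorem 3.3 has the same form as the one in [1]. The hull uses no unlabeled data, so we make no claim that unlabeled data improves the minimax rate.

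The exponent $(d+3)/(2d+2)$ in Theorem 3.8 is also familiar. It governs the fluctuations of the volume of a random polytope [24] and the estimation of the volume of a set [1]. Controlling these fluctuations through the influence of individual points is the idea of [24]. The new difficulty here is that the players can steer the token toward any small set where the data has been changed. We resolve this in Lemma 3.5.

## 3 Classification rates for the $p$-Laplacian

### 3.1 Results on general graphs

We first recall the standing assumption of [7]. On geometric graphs we will verify it when it is needed.

**(A1)** Every vertex has a neighbor in $\Gamma$.

Let $\mathcal X_+$ be the set of vertices at graph distance at least $2$ from $\Gamma^-$, and let $\mathcal X_-$ be the set of vertices at graph distance at least $2$ from $\Gamma^+$. Let $\mathcal X_0$ be the set of unlabeled vertices in neither set. These vertices have labeled neighbors from both classes.

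**Lemma 3.1.** *Assume that (A1) holds, that $\alpha\le1/5$, and that no edge joins $\mathcal X_+$ to $\mathcal X_-$. Then $\pm u\ge1/5$ on $\mathcal X_\pm$, and for $x\in\mathcal X_0$,*
$$\pm u(x)\ge\alpha\Big(\tfrac15P(x,\mathcal X_\pm)-P(x,\mathcal X_\mp\cup\Gamma)-\alpha\Big).\tag{3.1}$$

*Proof.* On $\mathcal X_0$ the maximum and minimum in (2.1) cancel. Hence $u=\alpha Pu$ and $|u|\le\alpha$ there.

Let $a=\min_{\mathcal X_+}u$ be attained at $x$. If $x\in\Gamma$ then $a=1$. Otherwise $x$ has a neighbor in $\Gamma^+$, and all of its neighbors lie in $\mathcal X_+\cup\mathcal X_0\cup\Gamma^+$. Since $\alpha+\gamma=1-\gamma$, we obtain
$$a\ge\gamma+(1-\gamma)\min\{a,-\alpha\}.$$
If $a\le-\alpha$ this gives $a\ge1$, which is absurd. Therefore $a\ge\gamma-\alpha\ge1/5$. The argument for $\mathcal X_-$ is the same. Inserting these bounds into $u=\alpha Pu$ yields (3.1). ∎

For $p=\infty$ we have $u=0$ on all of $\mathcal X_0$. For large finite $p$, the sign of $u$ on $\mathcal X_0$ is decided by the term of order $\alpha$. This is why the two classifiers can behave so differently.

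### 3.2 Geometric graphs

#### 3.2.1 Main assumptions

Let $d\ge2$ and $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and fix $\Lambda\ge1$ and $0<r\le1/20$. All balls are open.

**(A2)** The vertices $x_1,\dots,x_n$ are i.i.d. on $\mathbb T^d$ with a density $\rho$ satisfying $\Lambda^{-1}\le\rho\le\Lambda$ and $\operatorname{Lip}(\rho)\le\Lambda$.

**(A3)** We have $g=1$ on a closed set $S\neq\varnothing,\mathbb T^d$, and $g=-1$ elsewhere. Every point of $\partial S$ lies on the boundary of a ball of radius $r$ contained in $S$, and of another one disjoint from $S$. Each vertex belongs to $\Gamma$ independently with probability $\beta\le1/2$.

**(A4)** The weights are $w_{xy}=\eta(|x-y|/\varepsilon)$, where $0<\varepsilon\le r/2$. The kernel $\eta$ is bounded and non-increasing, is bounded below by a positive constant on $[0,1)$, vanishes on $[1,\infty)$, and satisfies $\int_{\mathbb R^d}\eta(|x|)\,dx=1$.

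Assumption (A4) covers unweighted graphs and truncated Gaussian weights. We write
$$m=\beta n,\qquad\mu=m\varepsilon^d,\qquad D=n\varepsilon^d.$$
Thus $m$ is the expected number of labels, and a typical vertex has about $D$ neighbors, of which about $\mu$ are labeled. The worst-case error is
$$\mathcal R_p(m,n,\varepsilon)=\sup_{\rho,S}\ \mathbb P(x_1\text{ is misclassified}\mid x_1\notin\Gamma).$$

In the proofs we always condition on $x_1\notin\Gamma$ and on the position of $x_1$. The constants $C,c>0$ depend on $d,r,\Lambda,\eta$, and $m$ is always assumed large in terms of these. We write $x=(x',x_d)$ and $e=(0,\dots,0,1)$.

We use two standard consequences of the rolling ball condition [12, 27]. First,
$$|\{x:\operatorname{dist}(x,\partial S)\le t\}|\le Ct\qquad\text{for all }t>0.\tag{3.2}$$
Second, within distance $c$ of any boundary point, $S$ has the form $\{x_d\ge\varphi(x')\}$ with $|\varphi(x')|\le C|x'|^2$, in suitable coordinates centered at that point. We also use that a cap of height $t\le1$ of the unit ball has volume comparable to $t^{(d+1)/2}$.

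#### 3.2.2 A family of test sets

All our lower bounds use $\rho=1$ and the following sets. Let $\Omega_0$ be the open $\frac1{10}$-neighborhood of the disc $\{x_d=-\frac1{10},\ |x'|\le\frac1{10}\}$. Its top face is the flat disc $\{x_d=0,\ |x'|\le\frac1{10}\}$. Fix a smooth function $\psi:\mathbb R^{d-1}\to[0,1]$ supported in the unit ball, with $\psi=1$ on the ball of radius $1/2$.

Given a small $\delta>0$, put $a=C_0\sqrt\delta$ and choose a maximal $2a$-separated set of points $z_j$ in $\{|x'|\le\frac1{20}\}$. For $\omega_j\in\{0,1\}$, let $\Omega_\omega$ be obtained from $\Omega_0$ by raising the top face to the graph of
$$\delta\sum_j\omega_j\,\psi\Big(\frac{x'-z_j}{a}\Big).$$
If the constant $C_0$ is large, this perturbation is small in $C^2$. Then $S=\mathbb T^d\setminus\Omega_\omega$ satisfies (A3), and this remains true after any rigid motion of $\Omega_\omega$. The *cores*
$$Q_j=\{|x'-z_j|<a/2,\ 0<x_d<\delta\}$$
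have total volume at least $c\delta$. A point of $Q_j$ has label $-1$ exactly when $\omega_j=1$.

The next bound is classical [15, 19]. We include the proof to show that unlabeled data does not affect it.

**Proposition 3.2.** *Under (A2) and (A3), every classifier has worst-case error at least $cm^{-2/(d+1)}$, for every $n$.*

*Proof.* Take $\delta=cm^{-2/(d+1)}$, so that each bump has volume at most $1/(2m)$, and choose $\omega$ uniformly at random. Given $x_1\in Q_j$, with probability at least $1/2$ the $j$th bump contains no label. In that case the observations do not depend on $\omega_j$, and the classifier errs with probability $1/2$. Integrating over the cores completes the proof. ∎

### 3.3 Minimax optimality for large $p$

A vertex is adjacent to $\mathcal X_+$ exactly when it lies in an $\varepsilon$-ball that is centered at a vertex and misses $\Gamma^-$. With many unlabeled points, this nearly says that it lies outside the $\varepsilon$-convex hull of $\Gamma^-$. Together with Lemma 3.1, this leads to our first main result.

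**Theorem 3.3.** *Assume (A2)–(A4). If $\mu\ge(\log m)^2$, $\mu+1\le p<\infty$ and $n\ge m\mu$, then*
$$\mathcal R_p(m,n,\varepsilon)\le C\varepsilon\mu^{-2/(d+1)},$$
*with $C$ independent of $p$. In particular, if $m\le p<\infty$ and $n\ge m^2$, then*
$$cm^{-2/(d+1)}\le\mathcal R_p(m,n,r/2)\le Cm^{-2/(d+1)},$$
*and $p$-Laplacian learning attains the minimax rate.*

*Proof.* We measure lengths in units of $\varepsilon$, so that balls of radius $2$ roll on both sides of $\partial S$. Let $s$ be the signed distance to $\partial S$, positive in $S$. If $|s(y)|<1$, then $B(y,1)$ meets the inner unit ball tangent at the nearest boundary point in a lens of thickness $1+s(y)$. Hence
$$|B(y,1)\cap S|\ge c\min\{1,1+s(y)\}^{(d+1)/2}\qquad\text{whenever }s(y)>-1.\tag{3.3}$$
Moreover, $B(y,1)\cap S$ contains a ball of radius $1/4$ when $s(y)\ge-1/2$.

Let $E$ be the event that every ball of radius $1/4$ contains a label. A covering argument gives $\mathbb P(E^c)\le C\varepsilon^{-d}\exp(-c\mu)\le1/m$. On $E$, assumption (A1) holds and $\mathcal X_\pm\subset\{\pm s>1/2\}$, so Lemma 3.1 applies. In particular, every vertex with $|s|\ge1$ is classified correctly.

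Now let $x_1=x$ with $t=s(x)\in(0,1)$; the other sign is symmetric. Define
$$A=\#\{y\in N_x:s(y)\ge1\},\qquad A'=\#\big(N_x\cap(\mathcal X_-\cup\Gamma)\big)+\alpha\,\#N_x.$$
The vertices counted by $A$ lie in $\mathcal X_+$, and all nonzero weights are comparable. By Lemma 3.1, on $E$ the vertex $x$ can be misclassified only if $A\le CA'$.

Let $B(o,2)\subset S$ be tangent at the boundary point nearest to $x$. Then $|x-o|=2-t$ and $s(y)\ge2-|y-o|$ for all $y$. Thus $A$ counts all vertices in the lens $B(x,1)\cap B(o,1)$, which has thickness $t$. So $A$ is binomial with
$$\mathbb EA\ge cDt^{(d+1)/2}.$$

Next, suppose that $y\in B(x,1)$ and $1+s(y)\le b\le1/2$. Then $|y-o|\ge3-b$, and expanding the square gives
$$(y-x)\cdot\frac{x-o}{|x-o|}\ge1-\frac{3b}2.$$
The set of such $y$ therefore has volume at most $Cb^{(d+1)/2}$. A vertex at $y$ belongs to $\mathcal X_-$ only if $B(y,1)\cap S$ contains no label. By (3.3),
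$$\mathbb E\,\#(N_x\cap\mathcal X_-)\le1+CD\int_{B(x,1)}\exp\big(-c\mu\min\{1,1+s(y)\}^{(d+1)/2}\big)\,dy\le\frac{CD}\mu.$$
Our hypotheses give $\alpha,\beta\le1/\mu$, so $\mathbb EA'\le CD/\mu$. Chebyshev's inequality for $A$ and Markov's inequality for $A'$ yield
$$\mathbb P(A\le CA')\le\frac{4+2C\,\mathbb EA'}{\mathbb EA}\le\frac{C'}{\mu t^{(d+1)/2}}.$$

We use this bound for $t\ge\mu^{-2/(d+1)}$ and the trivial bound for smaller $t$. Summing over dyadic values of $t$ with (3.2), and using $(d+1)/2>1$, we find that the error is at most $C\varepsilon\mu^{-2/(d+1)}+1/m$. The second term is dominated by the first. The final claim follows by taking $\varepsilon=r/2$ and using Proposition 3.2. ∎

### 3.4 The sharp rate for fixed $p$

Throughout this section we fix $2<p<\infty$ and $\kappa>0$, and assume that
$$m^{\kappa-1/d}\le\varepsilon\le m^{-\kappa},\qquad n\ge m^2.\tag{3.4}$$
Constants, and the required size of $m$, may now also depend on $p$ and $\kappa$. We set
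$$L=\log m,\qquad T=\lceil L^2\rceil,\qquad h_0=(L^2/\mu)^{2/(d+1)},\qquad\sigma=\mu^{-(d+3)/(2d+2)}.$$
An event holds *with high probability* if it fails with probability at most $C\exp(-cL^2)$. Our goal is to show that the error is $\varepsilon^2+\varepsilon\sigma$, up to powers of $L$. We first study a game in the continuum that describes the graph near a boundary point, with lengths in units of $\varepsilon$.

#### 3.4.1 The game near a flat boundary

Let $U^+,U^-$ be open sets that cover $\mathbb R^d$. For Borel functions $v:\mathbb R^d\to[-1,1]$, consider the equation
$$v=\alpha\,\eta*v+\gamma(M^+v+M^-v),\tag{3.5}$$
where $\eta*$ denotes convolution with $\eta(|\cdot|)$, and
$$M^+v(x)=\begin{cases}1,&x\in U^+,\\ \sup_{B(x,1)}v,&x\notin U^+,\end{cases}\qquad M^-v(x)=\begin{cases}-1,&x\in U^-,\\ \inf_{B(x,1)}v,&x\notin U^-.\end{cases}$$
At each point at least one of $M^\pm v$ does not depend on $v$. So the right side of (3.5) is a monotone contraction in the supremum norm, with factor $1-\gamma$, and (3.5) has a unique solution. Iterating the equation gives two further properties.

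- *Comparison.* Enlarging $U^+$ or shrinking $U^-$ increases $v$.
- *Locality.* If two pairs of sets agree in $B(x,k)$ for some $k\in\mathbb N$, then their solutions differ at $x$ by at most $2(1-\gamma)^k$.

Let $0<h\le1/100$. We call locally finite sets $\Pi^+\subset\{z_d\ge-h\}$ and $\Pi^-\subset\{z_d\le h\}$ an *$h$-configuration*. Its *value* is the solution $v$ of (3.5) with
$$U^\pm=\{\pm x_d>-1+h\}\cup\bigcup_{z\in\Pi^\pm}B(z,1).$$
Let $V(x_d)$ be the solution for the half-spaces $U^\pm=\{\pm x_d>-1\}$. By uniqueness and comparison, $V$ is odd and non-decreasing, and the value of every $h$-configuration satisfies
$$V(x_d-h)\le v(x)\le V(x_d+h).\tag{3.6}$$

**Lemma 3.4.** *Let $v$ be the value of an $h$-configuration.*

*(i) If $|\xi'|\le\xi_d$, then $U^+ +\xi\subset U^+$, $U^--\xi\subset U^-$, and $v(\cdot+\xi)\ge v$. In particular, this applies to $\xi=2\theta e+\zeta$ whenever $|\zeta|\le\theta$.*

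*(ii) If $-\frac12\le x_d\le x_d+t\le\frac12$, then $ct\le v(x+te)-v(x)\le Ct$.*

*Proof.* (i) Let $y\in U^+$. To show that $y+\xi\in U^+$, we may assume $y_d+\xi_d\le-1+h$. Then $y\in B(z,1)$ for some $z\in\Pi^+$, and so
$$\xi_d\le2h,\qquad z_d-y_d\ge1-2h,\qquad|z'-y'|\le2\sqrt h.$$
It follows that
$$|y+\xi-z|^2-|y-z|^2\le-2\xi_d\big(1-4h-2\sqrt h\big)\le0.$$
The argument for $U^-$ is the same, and comparison gives the claim for $v$.

(ii) We first check that $V(1/8)>0$. The marginal $\bar\eta$ of $\eta(|\cdot|)$ in the last variable is even, non-increasing on $[0,\infty)$, and positive exactly on $(-1,1)$. Since $V$ is odd, for $t>0$ we have
$$\bar\eta*V(t)=\int_0^\infty V(\tau)\big(\bar\eta(\tau-t)-\bar\eta(\tau+t)\big)\,d\tau,$$
with a nonnegative integrand. By (3.5), $V\ge\gamma$ on $(1,\infty)$. Therefore
$$V(1/8)\ge\alpha\gamma\int_1^{9/8}\bar\eta(\tau-1/8)\,d\tau>0.$$

On $\{|x_d|<1-h\}$ we have $v=\alpha\,\eta*v$. This gives the upper bound, since $\eta(|\cdot|)$ has bounded variation. It also gives $\partial_dv=\alpha\,\eta*\partial_dv$ there, where $\partial_dv$ is a nonnegative measure by (i). If $|x_d|\le1/2$, then $B(x,1)$ contains the cylinder $\{|y'-x'|<1/4,\ |y_d|<1/4\}$. By (3.6), this cylinder has $\partial_dv$-measure at least $cV(1/8)$. Hence $\partial_dv\ge c$ on $\{|x_d|\le1/2\}$. ∎

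The next lemma is the key estimate. It shows that the players cannot amplify a small change in the labels, because their best moves are almost vertical.

**Lemma 3.5.** *Suppose two $h$-configurations agree outside a column $\{|z'-z_0'|\le a\}$, where $a\ge\sqrt h$. Then their values satisfy*
$$|v-\tilde v|\le Cha^{d-1}\qquad\text{on }\{|x_d|\le1/2\}.$$

*Proof.* Let $\mathcal C(x)=\{y\in B(x,1):|y_d-x_d|>1-3h\}$. For $y\in B(x,1)\setminus\mathcal C(x)$, (3.6) gives
$$v(y)\le V(x_d+1-2h)\le v(x+(1-h)e),$$
and similarly $v(y)\ge v(x-(1-h)e)$. So the supremum and infimum in (3.5) may be taken over $\mathcal C(x)$, for both $v$ and $\tilde v$.

For $j\ge0$ define
$$E_j=\big\{|x'-z_0'|\le3(j+1)a,\ \operatorname{dist}(x_d,\mathbb Z)\le3(j+1)h\big\}.$$
The sets $U^\pm$ of the two configurations agree outside $E_0$. Hence $f=|v-\tilde v|$ satisfies
$$f(x)\le2\cdot\mathbf 1_{E_0}(x)+\alpha\,\eta*f(x)+\gamma\sup_{\mathcal C(x)}f.$$

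If $y\in\mathcal C(x)$, then $|y'-x'|\le\sqrt{6h}\le3a$, and $y_d-x_d$ is within $3h$ of an integer. So if $\mathcal C(x)$ meets $E_j$, then $x\in E_{j+1}$. The function $F=2\sum_{j\ge0}\gamma^j\mathbf 1_{E_j}$ therefore satisfies
$$2\cdot\mathbf 1_{E_0}(x)+\gamma\sup_{\mathcal C(x)}F\le F(x).$$
We also have
$$\|\eta*F\|_\infty\le C\sum_{j\ge0}\gamma^j(j+1)^dha^{d-1}\le Cha^{d-1}.$$
Setting $A=\sup(f-F)_+$, we obtain $A\le\alpha\|\eta*F\|_\infty+(1-\gamma)A$, so $A\le Cha^{d-1}$. Finally, on $\{|x_d|\le1/2\}$ we have $f\le\alpha\,\eta*f\le\|\eta*F\|_\infty+A$. ∎

We can now estimate the fluctuations of the value from both sides.

**Lemma 3.6.** *Let $\Pi$ be a Poisson process on $\mathbb R^d$ with constant intensity $\mu'\in[c\mu,C\mu]$, let $h_0\le h\le1/100$, and let $v$ be the value of the $h$-configuration $\Pi^\pm=\Pi\cap\{\pm z_d>0\}$.*

*(i) With high probability, $|v(0)|\le L^dh^{(d+3)/4}$.*

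*(ii) If $h=h_0$, then $\mathbb P(v(0)\le-c\sigma)\ge L^{-C}$.*

*Proof.* Reflecting $\Pi$ through the origin shows that $v(0)$ has a symmetric distribution.

(i) Divide $\mathbb R^d$ into vertical columns over cubes of side $\sqrt h$. The restrictions of $\Pi$ to these columns are independent. By Lemma 3.5 and locality, changing a column at distance $k$ from the origin changes $v(0)$ by at most $C\min\{h^{(d+1)/2},(1-\gamma)^k\}$.

There are at most $C(L^2/\sqrt h)^{d-1}$ columns with $k\le L^2$, and the remaining ones contribute negligibly since $h\ge1/m$. So the sum of the squares of these changes is at most $CL^{2d-2}h^{(d+3)/2}$. The claim follows from the bounded differences inequality [3], which extends to countably many variables by martingale convergence.

(ii) Let $\Delta_z\ge0$ be the increase in $v$ when a point $z$ with $z_d>0$ is added to $\Pi$. If $y\notin U^+$, then (3.6) gives $M^+v(y)\le V(2h)\le\alpha$. Subtracting the two equations, we obtain
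$$\Delta_z\ge\alpha\,\eta*\Delta_z+\gamma(1-\alpha)\mathbf 1_{B(z,1)\setminus U^+}.$$
Since $\eta*\eta\ge c$ on $B(0,3/2)$, iterating gives
$$\Delta_z(0)\ge c\,\big|B(0,3/2)\cap B(z,1)\setminus U^+\big|.$$

Put $h_1=\mu^{-2/(d+1)}\le h$, and define
$$A=\{|z'|<1,\ 0<z_d<h_1\},\qquad Y=\{|y'|<\tfrac12,\ h_1/2<1+y_d<h_1\}.$$
For $y\in Y$, the cap $B(y,1)\cap\{z_d>0\}$ lies in $A$, and its expected number of points $\lambda(y)$ lies between two positive constants. Also $\mathbb P(y\notin U^+)=\exp(-\lambda(y))$. The Mecke formula [17] and Fubini's theorem give
$$\operatorname{Cov}\big(v(0),\#(\Pi\cap A)\big)=\mu'\int_A\mathbb E\Delta_z(0)\,dz\ge c\int_Y\lambda(y)\exp(-\lambda(y))\,dy\ge ch_1.$$
Since $\operatorname{Var}\#(\Pi\cap A)\le C\mu h_1$, the Cauchy–Schwarz inequality yields
$$\mathbb Ev(0)^2\ge ch_1/\mu=c\sigma^2.$$
By (i), $|v(0)|\le L^C\sigma$ with high probability, and $|v(0)|\le1$ always. Hence $\mathbb P(|v(0)|\ge c\sigma)\ge L^{-C}$, and symmetry completes the proof. ∎

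#### 3.4.2 From the graph to the continuum game

We now compare (2.1) with (3.5). Set
$$\theta=\varepsilon\big(m^{-\kappa/2}+\operatorname{Lip}(\rho)\big).$$

**Lemma 3.7.** *Fix orthogonal coordinates with lengths in units of $\varepsilon$. Suppose that $S=\{x_d\ge\varphi(x')\}$ in $B(0,3T)$, where $|\varphi|\le h/2$ and $h_0\le h\le1/100$. Let $v$ be the value of the $h$-configuration $\Gamma^\pm\cap B(0,3T)$. Then, with high probability, every unlabeled vertex $x\in B(0,T)$ satisfies*
$$v(x-4T\theta e)-C\theta\le u(x)\le v(x+4T\theta e)+C\theta.$$

*Proof.* Write $v_k=v(\cdot+4k\theta e)$. We claim that the following hold with high probability.

- (a) A point of $B(0,2T)$ lies in $U^\pm$ if and only if its distance to $\Gamma^\pm$ is less than $1$.
- (b) Every ball of radius $\theta$ in $B(0,3T)$ contains an unlabeled vertex.
- (c) For every unlabeled vertex $x\in B(0,2T)$ and every integer $|k|\le T$, we have $P(x,\Gamma)\le\theta$ and $|Pv_k(x)-\eta*v_k(x)|\le C\theta$.

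For (a), note that if $x_d>-1+h$, then $B(x,1)\cap\{z_d>h/2\}$ contains a box from a fixed grid with sides $c\sqrt h\times\dots\times c\sqrt h\times ch$. Each box is free of labels with probability at most $\exp(-c\mu h^{(d+1)/2})\le\exp(-cL^2)$, and there are polynomially many boxes. The other sign is symmetric.

Statement (b) follows in the same way, since (3.4) gives $D\theta^d\ge m^\kappa$.

For (c), with high probability all unit balls contain at most $C\mu$ labels and at least $cD$ vertices. Then $P(x,\Gamma)\le C/m\le\theta$. Now condition on the labeled points, which determine $v$, and on the vertex $x$. The other unlabeled points are i.i.d. with density $\rho$, which is constant on $B(x,1)$ up to a factor $1+O(\theta)$. By Bernstein's inequality, the second bound in (c) fails with probability at most $C\exp(-cD\theta^2)$. Since $D\theta^2\ge(n/m^2)m^\kappa$ by (3.4), we may take a union bound over $x$ and $k$.

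Assume (a)–(c). We show by induction on $k\le T$ that
$$u\le v_k+a_k\quad\text{at the unlabeled vertices of }B(0,2T-k),$$
where $a_0=2$ and $a_{k+1}=(1-\gamma)a_k+C\theta$. Let $x\in B(0,2T-k-1)$ be unlabeled, and put $\tilde x=x+4(k+1)\theta e$. By (c) and Lemma 3.4(i),
$$Pu(x)\le\eta*v(\tilde x)+a_k+C\theta.$$

If $\tilde x\in U^+$, then $\max_{N_x}u\le1=M^+v(\tilde x)$. Otherwise $x\notin U^+$, so $x$ has no neighbor in $\Gamma^+$, and $\max_{N_x}u\le M^+v(\tilde x)+a_k$.

If $\tilde x\in U^-$, then $x\in U^-$, and (a) gives $\min_{N_x}u=-1=M^-v(\tilde x)$. Otherwise we use (b). Every $y\in B(x,1)$ is within $2\theta$ of an unlabeled neighbor $\hat y$ of $x$, and Lemma 3.4(i) gives
$$u(\hat y)\le v_k(\hat y)+a_k\le v_{k+1}(y)+a_k.$$
Hence $\min_{N_x}u\le M^-v(\tilde x)+a_k$.

Since $\tilde x\in U^+\cup U^-$, the error $a_k$ occurs in at most one of the two tug-of-war terms. Combining the estimates gives $u(x)\le v(\tilde x)+a_{k+1}$, which closes the induction. As $a_T\le C\theta$, this proves the upper bound. The lower bound is symmetric. ∎

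#### 3.4.3 The classification error

We now prove our second main result.

**Theorem 3.8.** *Fix $2<p<\infty$ and $\kappa>0$, and assume (A2)–(A4) and (3.4). Then*
$$(\log m)^{-C}\le\frac{\mathcal R_p(m,n,\varepsilon)}{\varepsilon^2+\varepsilon(m\varepsilon^d)^{-\frac{d+3}{2d+2}}}\le(\log m)^C.$$
*The two terms balance at $\varepsilon=m^{-(d+3)/(d^2+5d+2)}$, which satisfies (3.4) for small $\kappa$. For this bandwidth the error is $m^{-2(d+3)/(d^2+5d+2)}$, up to powers of $\log m$.*

*Proof.* The total variation distance between $\operatorname{Bin}(k,\beta)$ and $\operatorname{Poisson}(k\beta)$ is at most $\beta$ [2]. So, outside an event of probability $\beta\le1/m$, we may identify $\Gamma$ with a Poisson process of intensity $(n-1)\beta\rho$. Local coordinates below are in units of $\varepsilon$.

*Step 1: the upper bound.* Let $x_1\in S$ be at distance $t$ from $\partial S$; the other class is symmetric. With high probability (A1) holds. Then every vertex $x\in S$ at distance more than $1$ from $\partial S$ satisfies
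$$1-u(x)\le(1-\gamma)\max_{N_x}(1-u).$$
If $t\ge T$, iterating this gives $u(x_1)>0$.

Suppose $t<T$. Center the coordinates at the nearest boundary point, so that $x_1=te$ and $|\varphi|\le C\varepsilon T^2$ in $B(0,3T)$. Lemma 3.7 applies with $h=\max\{h_0,2C\varepsilon T^2\}$. We flatten the boundary and the density together using
$$\Psi(x)=\Big(x',\ \frac1{\rho(0)}\int_{\varphi(x')}^{x_d}\rho(x',\tau)\,d\tau\Big).$$
On $B(0,3T)$ this map moves points by at most $\theta_1=C\varepsilon T^2$. It sends the two classes to the two sides of $\{x_d=0\}$, and it pushes $\rho$ forward to the constant $\rho(0)$.

Let $\tilde v$ be the value of the $h$-configuration $\Psi(\Gamma^\pm\cap B(0,3T))$, with associated sets $\tilde U^\pm$. Lemma 3.4(i) gives $\tilde U^++2\theta_1e\subset U^+$ and $U^-\subset\tilde U^-+2\theta_1e$. By comparison, $v\ge\tilde v(\cdot-2\theta_1e)$, and so
$$u(x_1)\ge\tilde v\big((t-4T\theta-2\theta_1)e\big)-C\theta.$$

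In $B(0,2T)$ the transformed labels form a homogeneous Poisson process. Locality and Lemma 3.6(i) give $\tilde v(0)\ge-L^C(\sigma+\varepsilon)$ with high probability. By Lemma 3.4, it follows that $u(x_1)>0$ as soon as $t\ge L^{C'}(\sigma+\varepsilon)$. By (3.2), the error is at most $C\varepsilon L^{C'}(\sigma+\varepsilon)+2/m$. Since $1/m\le\varepsilon^2$, this is the upper bound.

In the remaining steps $\rho=1$, so $\theta=\varepsilon m^{-\kappa/2}$.

*Step 2: the lower bound $\varepsilon\sigma$.* We need this bound only when $\sigma\ge\varepsilon$. Take $S=\mathbb T^d\setminus\Omega_0$, center the coordinates at a point in the middle half of the flat face, and let $h=h_0$. By Lemma 3.6(ii) and locality, $v(0)\le-c\sigma$ with probability at least $L^{-C}$.

Let $x_1=te$ with $0<t<c_1\sigma$, where $c_1$ is small. By Lemmas 3.7 and 3.4(ii), with probability at least $L^{-C}$ we have
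$$u(x_1)\le-c\sigma+C(t+T\theta)<0.$$
Such positions of $x_1$ belong to $S$ and fill a volume $c\varepsilon\sigma$ of the torus. Hence $\mathcal R_p\ge L^{-C}\varepsilon\sigma$.

*Step 3: the lower bound $\varepsilon^2$.* We show that the classifier cannot follow a narrow bump. Choose $\delta$ in Section 3.2.2 so that, in units of $\varepsilon$, the bumps have radius $a=L^{-3}$ and height $b=a^2\varepsilon/C_0^2$. Note that $T\theta/b\to0$. Let $\omega$ select a maximal family of bumps whose centers are $10T$-separated, and center the coordinates at the base of one of them.

Let $h=\max\{h_0,2b\}$. Let $v^0$ and $v^\omega$ be the values given by Lemma 3.7 for $\Omega_0$ and $\Omega_\omega$, with the same labeled points. We claim that
$$\mathbb E\sup_{|x_d|\le1/2}|v^0-v^\omega|\le CL^2ba^{d-1}\le Cb/L.\tag{3.7}$$
If $h=2b$, then $a\ge\sqrt h$ and this follows directly from Lemma 3.5. If $h=h_0$, we switch the labels in the bump one at a time. By Lemma 3.5 each switch costs at most $Ch_0^{(d+1)/2}=CL^2/\mu$, and the expected number of switches is at most $C\mu ba^{d-1}$. This proves (3.7).

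Take $x$ with $|x'|<a/2$ and $0<x_d<b/2$. We compare two experiments that share $x_2,\dots,x_n$ and $\Gamma$. In the first, the negative class is $\Omega_0$ and $x_1=x$, whose true label is $+1$. In the second, the negative class is $\Omega_\omega$ and $x_1=x+be/2$, whose true label is $-1$. By Lemmas 3.7 and 3.4(ii), with high probability the two solutions satisfy
$$u^\omega(x+be/2)-u^0(x)\ge cb-CT\theta-\sup_{|y_d|\le1/2}|v^0-v^\omega|.$$
By (3.7), the left side is positive with probability at least $1/2$. When it is positive, at least one experiment misclassifies $x_1$.

Over all selected bumps, these positions $x$ fill a volume at least $c\varepsilon b(a/T)^{d-1}\ge L^{-C}\varepsilon^2$ of the torus. Therefore one of the two sets has error at least $L^{-C}\varepsilon^2$. ∎

### 3.5 Laplace and Lipschitz learning

It remains to show that neither endpoint can match these rates. For a fair comparison we must let the bandwidth and the label rate vary freely, so we assume neither (A1) nor (3.4).

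In this section $\rho=1$ and $L=\log n$. Let $H_z$ be the law of the first labeled vertex that the random walk from $z$ visits at a positive time. We set
$$t_1=\Big\lceil\frac1{8\beta}\Big\rceil,\qquad\ell=\min\{1,\varepsilon\sqrt{t_1}\},\qquad R=L^2\ell.$$
Since $d\ge2$, we have $m\ell^d\ge\min\{m,D/8\}$.

**Lemma 3.9.** *Suppose that $m,D\ge L^{d+4}$. With probability at least $1-1/n$, the graph is connected, and for every vertex $z$ and every $A\subset\Gamma$,*
$$H_z\big(\Gamma\setminus B(z,R)\big)\le n^{-3},\qquad H_z(A)\le\frac13+\frac{L^{d+3}\,\#A}{m\ell^d}.$$

*Proof.* We first use Nash's method, as in [9], to prove that
$$P^k(z,y)\le\frac{CL^d}{n\min\{1,\varepsilon\sqrt k\}^d},\qquad k\ge1.\tag{3.8}$$
Divide the torus into $J^d$ equal cubes, where $J=\lceil3\sqrt d/\varepsilon\rceil$. Except with probability $C\exp(-cL^2)$, each cube contains between $cD$ and $CD$ vertices. The graph is then connected, and the reversible measure $\pi(y)=d_y/D$ is comparable to $1$. With norms taken with respect to $\pi$,
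$$\|f\|_2^2-\|Pf\|_2^2=\sum_x\pi(x)\operatorname{Var}_{P(x,\cdot)}f\ge\frac cD\sum_{y,y'}\big(f(y)-f(y')\big)^2,$$
where the last sum is over pairs in equal or face-adjacent cubes. This controls the variance of $f$ within each cube and the differences between adjacent cube averages. Applying the lattice Poincaré inequality to these averages, on boxes with sides between $j$ and $2j$, gives
$$\|f\|_2^2\le Cj^2\big(\|f\|_2^2-\|Pf\|_2^2\big)+\frac{C\|f\|_1^2}{Dj^d},\qquad1\le j\le J.$$
Iterating from $f=\mathbf 1_y/\pi(y)$ yields
$$\|P^kf\|_2^2\le C\exp(-ck/j^2)+\frac{C}{Dj^d}.$$
For $k\ge L^2$ we take $j=\min\{J,\lfloor\sqrt k/L\rfloor\}$. Reversibility and the Cauchy–Schwarz inequality then give (3.8) for $k\ge3L^2$. For smaller $k$, (3.8) follows from $P^k(z,y)\le C/D$.

Let $G_t=\sum_{k=1}^tP^k$. By (3.8), the entries of $G_{t_1}$ are at most $CL^{d+1}(1/D+1/m)\le L^{-2}$. Given the vertices, $G_t(z,\Gamma)$ is a sum of independent terms with mean $\beta t+O(L^{-2})$ for $t\le t_1$. By Bernstein's inequality, except with probability $C\exp(-cL^2)$, all $z$ satisfy
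$$G_{t_1-1}(z,\Gamma)\le\tfrac14,\qquad\tfrac1{16}\le G_{t_1}(z,\Gamma)\le1.$$

Given that the walk visits $\Gamma$ within $t_1$ steps, its expected number of visits in that time is at most $2$. So it hits $\Gamma$ within $t_1$ steps with probability at least $1/32$. Consequently it hits $\Gamma$ by time $t_2=\lceil L^2\rceil t_1$, except with probability $\exp(-cL^2)$.

The Carne–Varopoulos bound [18] gives $P^k(z,y)\le C\exp(-|z-y|^2/(2k\varepsilon^2))$. Summing over $k\le t_2$ and $|y-z|\ge R$ proves the first claim, which is trivial if $\ell=1$. For the second claim, we use (3.8) in
$$H_z(A)\le G_{t_1-1}(z,\Gamma)+\exp(-cL^2)+\sum_{k=t_1}^{t_2}P^k(z,A).\qquad∎$$

**Theorem 3.10.** *There is $K=K(d)$ such that, under (A2)–(A4), whenever $n\varepsilon^d\ge(\log n)^K$ we have*
$$\mathcal R_2(m,n,\varepsilon)\ge c\,m^{-2/(d+2)}(\log n)^{-K}\qquad\text{and}\qquad\mathcal R_\infty(m,n,\varepsilon)\ge c\,m^{-1/d}.$$

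The idea for $p=2$ is that deleting a statistically undetectable number of labels moves $u$ further than removing a whole bump does.

*Proof for $p=2$.* Let $K_0$ and $K_1$ be large constants depending on $d$. We may assume $m,D\ge L^{K_0}$, since Proposition 3.2 covers the case $m<L^{K_0}$. Put
$$\vartheta=L^{-3d-4},\qquad\delta=m^{-2/(d+2)}L^{-K_1},\qquad a=C_0\sqrt\delta.$$

*Step 1: a random bump.* Choose $\omega$, an index $j$, and a point of $Q_j$ uniformly at random. Translate this point to the origin, where we place $x_1$, and apply a uniformly random rotation. Let $\nu$ be the image of $e$. We represent points of the torus in $[-\frac12,\frac12)^d$.

Let $u^-$ and $u^+$ be the solutions with $\omega_j$ set to $1$ and to $0$, so that the true label of the origin is $-1$ and $+1$, respectively. By translation invariance,
$$\mathcal R_2\ge c\delta q,\qquad\text{where }q=\mathbb P(u^-(0)\ge0)+\mathbb P(u^+(0)<0).$$
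Both labelings equal $+1$ on $\{y\cdot\nu>\delta\}$ and $-1$ on $\{y\cdot\nu<-\delta,\ |y|<2a\}$. They differ only in the slab
$$F=\{|y\cdot\nu|\le\delta,\ |y|<2a\}.$$

*Step 2: deleting labels.* In the problem defining $u^-$, remove each negative label $z$ from $\Gamma$ independently with probability
$$\tau(z)=\min\big\{\tfrac12,(Lm|z|^d)^{-1/2}\big\},$$
and let $u'$ be the new solution. Given $S$, the likelihood ratio of the new data with respect to the old has second moment at most
$$\Big(1+2\beta\int\tau^2\Big)^n\le\exp\Big(2m\int\tau^2\Big)\le C.$$
By the Cauchy–Schwarz inequality, $\mathbb P(u'(0)\ge0)\le C\sqrt q$. Hence
$$\mathbb P\big(u'(0)\ge u^+(0)\big)\le q+C\sqrt q.\tag{3.9}$$
It suffices to bound the left side below by $c\vartheta^2$, since then $\mathcal R_2\ge c\delta\vartheta^4$.

*Step 3: good data.* With probability at least $1/2$, the vertices and $\Gamma$ satisfy Lemma 3.9 and have the following two properties.

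- There is no label in $B(0,\delta\vartheta^{-5})$.
- For each label $z$, at most $C\vartheta mR^d+L^2$ labels in $B(0,2R)$ make an angle less than $\vartheta$ with $z$.

The first property follows from $m\delta^d\le L^{-dK_1}$. The second follows from a Chernoff bound, after conditioning on $z$. We fix such data. By Lemma 3.9, for each label $z\in B(0,R)$, the measure $H_z$ gives mass at least $1/2$ to labels making an angle at least $\vartheta$ with $z$.

Write $W=H_0$. The random walk representation of harmonic functions gives
$$u^+(0)-u^-(0)\le2W(F),\qquad u'(0)-u^-(0)\ge2\sum_{z\text{ deleted}}W(z)H_z(\{y\cdot\nu>\delta\}).\tag{3.10}$$
Here we used that $u'(z)=\sum_yH_z(y)u'(y)$ for each deleted $z$.

*Step 4: comparing the two effects.* Let $I=\Gamma\cap B(0,\min\{R,2a\})$, and let $\lambda\ge0$ be the largest solution of
$$\sum_{z\in I}\tau(z)\min\{W(z),\lambda\}=\lambda.$$
By maximality, the sum of $\tau(z)$ over those $z\in I$ with $W(z)>\lambda$ is at most $1$.

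Let $B_z$ be the independent Bernoulli variables, with means $\tau(z)$, that decide the deletions. The sum in (3.10) is at least
$$Z=\sum_{z\in I}B_z\min\{W(z),\lambda\}\,\mathbf 1_{z\cdot\nu<-\delta}\,H_z(\{y\cdot\nu>\delta\}).$$
If two labels $y,z$ make an angle at least $\vartheta$, then
$$\mathbb P(z\cdot\nu<-\delta,\ y\cdot\nu>\delta)\ge\frac\vartheta{2\pi}-C\vartheta^5.$$
Thus $\mathbb EZ\ge c\vartheta\lambda$. Bounding the last two factors in $Z$ by $1$ gives $\mathbb EZ^2\le2\lambda^2$. By the Paley–Zygmund inequality,
$$\mathbb P(Z\ge2c_1\vartheta\lambda)\ge c\vartheta^2\tag{3.11}$$
for some $c_1>0$. This is trivially true when $\lambda=0$.

On the other hand, for $z\in I$ we have
$$\mathbb P(z\in F)\le C\delta/|z|\le\vartheta^4\tau(z).$$
The last inequality uses $|z|\ge\delta\vartheta^{-5}$, together with
$$\delta\sqrt{Lm}\,|z|^{d/2-1}\le C\sqrt{Lm}\,\delta^{(d+2)/4}\le\vartheta^5,$$
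which holds for large $K_1$. So $F$ contains some $z\in I$ with $W(z)>\lambda$ with probability at most $\vartheta^4$. The other points of $I$ contribute at most $\vartheta^4\lambda$ to $\mathbb EW(F\cap I)$. By Markov's inequality,
$$\mathbb P\big(W(F\cap I)>c_1\vartheta\lambda\big)\le C\vartheta^3.\tag{3.12}$$

Finally, we check that $W(F\setminus I)\le c_1\vartheta\lambda$. If $R\ge2a$, the left side is zero. If $R<2a$, it is at most $n^{-3}$. In that case $A=\{z\in I:W(z)\ge n^{-2}\}$ has $W(A)\ge2/3$, so Lemma 3.9 gives $\#A\ge m\ell^d/(3L^{d+3})$. Since $\tau\ge(L^{2d+1}m\ell^d)^{-1/2}$ on $A$, we obtain $\sum_{z\in A}\tau(z)\ge1$ for large $K_0$. Hence $\lambda\ge n^{-2}$, which proves the bound.

Combining this with (3.11) and (3.12), we have $Z\ge W(F)$ with probability at least $c\vartheta^2$. By (3.10), this is the required lower bound for the left side of (3.9). ∎

*Proof for $p=\infty$.* Let $k^\pm$ be the graph distance from $x_1$ to $\Gamma^\pm$. We claim that $u(x_1)\ge0$ if $k^+=1$ or $k^-\ge3k^+$. The first case is immediate from (2.1).

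For the second case, at each unlabeled vertex $y$ set
$$\chi(y)=u(y)-\min_{N_y}u=\max_{N_y}u-u(y).$$
If $\chi(y)>0$, then the path of steepest descent from $y$ has non-decreasing drops and ends in $\Gamma^-$. Hence $\chi(y)\le2/\operatorname{dist}(y,\Gamma^-)$, with graph distance. Summing along a shortest path from $x_1$ to $\Gamma^+$ gives
$$u(x_1)\ge1-\frac{2k^+}{k^--k^+}\ge0.$$

Let $\varrho=m^{-1/d}$ and $S=\mathbb T^d\setminus\Omega_0$. Take $x_1\in\Omega_0$ within distance $\varrho/4$ of the middle half of the flat face. For any fixed $C_1$, with probability bounded below there is a positive label in $B(x_1,\varrho)$ and no negative label in $B(x_1,C_1\varrho)$. We may also assume that all the cubes in the proof of Lemma 3.9 are occupied.

If $\varepsilon\ge\varrho$, then $k^+=1$. Otherwise $k^+\le C\varrho/\varepsilon$ and $k^-\ge C_1\varrho/\varepsilon$, so $k^-\ge3k^+$ for large $C_1$. In both cases $x_1$ is misclassified. Such positions of $x_1$ fill a volume $c\varrho$, which completes the proof. ∎

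## 4 Conclusions and future work

We showed that, for noise-free labels on the torus and class boundaries satisfying a rolling ball condition, the choice of $p$ changes the exponent of the worst-case classification error. With $n=m^2$ vertices and a suitable bandwidth, every fixed $2<p<\infty$ beats the lower bounds for Laplace and Lipschitz learning on graphs of polynomial size. Taking $m\le p<\infty$ and a constant bandwidth gives the minimax rate. Several questions remain open.

1. **Intermediate regimes.** The minimax rate in Theorem 3.3 uses a dense graph, $p\ge m$ and $n\ge m^2$. We have not shown that these conditions are necessary. We also do not know the best rate when $1\ll p\ll m$, or for fixed $p$ outside the range (3.4).

2. **Other graphs.** Lemma 3.1 holds on any graph, and it would be interesting to apply it to data on manifolds and to $k$-nearest neighbor graphs. Theorem 3.8 uses the flat geometry more heavily, and on $k$-nearest neighbor graphs the random radii add a second source of fluctuations.

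3. **Noisy labels.** The improvement comes from vertices whose labeled neighbors all belong to one class. When $\mu$ is large, a constant fraction of flipped labels eliminates nearly all such vertices. It is natural to ask whether replacing the maximum and minimum in (2.1) by suitable quantiles would preserve some of the gain.
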